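# Which weight distributions can make a ReLU network chaotic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Sreejith showed that anti-correlated weights give wide ReLU networks a chaotic phase in which the signal length stays bounded. We ask what else could produce such a phase. Consider independent layers with finite variance, whose weights have non-negative mean and are independent, or positively associated within independent rows. We prove that such networks are never chaotic in mean square, at any width or depth: a bound on the signal length implies a bound on the input gradient averaged along a segment. For independent rows we identify the sharp condition. Any row distribution that violates it generates chaos when combined with non-negative weights.

We then study random asymmetric initialization at infinite width, where it is not Gaussian. Without anti-correlation, two signals with the same distribution of activations always become perfectly correlated. With anti-correlation, and with the single-signal distribution at its fixed point, we obtain the exact phase boundaries. Chaos appears only above a strictly positive correlation strength, for which we give a formula.

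## 1 Introduction

The rectified linear unit (ReLU), $\phi(x)=\max(0,x)$, has an unusual place in the theory of signal propagation. A wide random network with a saturating activation has an ordered phase, where nearby inputs merge, and a chaotic phase, where they separate while their lengths stay bounded [2, 3]. With independent centred Gaussian weights, a ReLU network has no chaotic phase [4].

Singh and Sreejith [1] found that the missing phase appears once the weights entering each node are anti-correlated, however weakly. They also examined random asymmetric initialization (RAI) [5], which gives each node one positive weight of order one. In their simulations RAI was never chaotic, while its combination with strong anti-correlation, called RAAI, was. They treated both schemes analytically only through uncontrolled approximations. This suggests a question that Ref. [1] does not pose. Is negative dependence *necessary* for chaos, or could skewness, sparsity or a few large weights serve instead?

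Existing results do not settle this. The finite-width formulas for gradients and length distortion in Refs. [6–8] assume independent weights with a symmetric distribution. Ref. [9] allows sparse or weakly correlated centred weights, at fixed depth and diverging width, with the gates replaced by independent Bernoulli variables. For recurrent networks, mean inhibition [10] and balanced rows [11] have been studied with Gaussian mean-field theory. None of these methods covers RAI, whose gates depend on the preceding layers even at infinite width.

We show that negative means or a failure of positive dependence are indeed necessary. A ReLU network with non-negative weights is a convex function of its input [12]. Our observation is that convexity survives, in a stochastic sense, when the weights are non-negative only on average. The method of propagating convex test functions through a Markov chain is classical [13, 14]. Here it yields a distribution-free comparison of gradients with lengths, which becomes an identity for independent centred weights.

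We also determine how much anti-correlation RAAI needs. Ref. [1] regards asymmetry and anti-correlation as separate mechanisms, but we find that they compete. The positive weight creates a threshold $k_c>0$ below which anti-correlation yields no stationary chaotic phase.

Section 2 presents the finite-width results. Section 3 derives the phase diagrams of RAI and RAAI, and Section 4 compares them with the simulations of Ref. [1]. Section 5 concludes, and the appendices contain the proofs.

## 2 Signal propagation with non-inhibitory weights

Consider a network with $L$ layers of arbitrary finite widths $N_l$. An input $s^0=x$ propagates by

$$s^l=T^l(s^{l-1}),\qquad T^l(s)=\phi(W^ls+b^l).$$

The pairs $(W^l,b^l)$ are independent across layers and have square-integrable entries. Write $f(x)=s^L(x)$, and let $f'(x;v)$ be the one-sided derivative in direction $v$. The mean squared length and the correlation coefficient are

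$$Q(x)=\mathbb E|f(x)|^2,\qquad c^L=\frac{\mathbb E[f(x_1)\cdot f(x_2)]}{\sqrt{Q(x_1)Q(x_2)}}.$$

We write $c^0$ for the cosine of the angle between the inputs. Inequalities between vectors or matrices are entrywise. The first layer is *isotropic* if $(W^1O,b^1)$ has the law of $(W^1,b^1)$ for every orthogonal $O$.

Let $\mathcal C$ be the class of non-negative, convex, non-decreasing functions on a positive orthant that grow at most quadratically. We call a layer $T$ **non-inhibitory** if $s\mapsto\mathbb E\,\Psi(T(s))$ is non-decreasing on $\{s\ge0\}$ for every $\Psi\in\mathcal C$.

Recall that a random vector is *associated* if any two non-decreasing functions of it have non-negative covariance. Vectors with independent entries are associated [15], and so are Gaussian vectors with non-negative covariances [16].

**Lemma 1.**

(a) *A layer with independent rows $(w,b)$ is non-inhibitory if and only if each row satisfies*

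$$s\mapsto\mathbb E\,\phi(w\cdot s+b-t)\ \text{ is non-decreasing on }\{s\ge0\}\text{ for every }t\ge0.\tag{R}$$

(b) *Condition (R) holds if $(w,b)$ is associated and $\mathbb Ew\ge0$. It is preserved under mixtures.*

(c) *A layer is non-inhibitory if the columns of $W$ and the vector $b$ are mutually independent and $\mathbb EW\ge0$. It is also non-inhibitory if the law of $(W,b)$ is invariant under changing the sign of any column of $W$.*

The class therefore contains He and Haar-orthogonal initialization, and all independent weights of non-negative mean, however sparse or skewed. It contains RAI, whose rows have independent entries once the position of the special entry is fixed.

Ref. [1] uses centred Gaussian rows with covariance

$$A=\frac{\sigma_w^2}{N}\Big(\mathbb I-\kappa\,\frac{\mathbf 1\mathbf 1^T}{N}\Big),\qquad \kappa=\frac{k}{1+k},\quad k>-1,\tag{1}$$

and an independent Gaussian bias. For these rows, (R) says that $s^TAs$ is non-decreasing on the positive orthant. When $N\ge2$, this fails exactly in the anti-correlated regime $k>0$.

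**Absence of chaos.** Our first main result bounds the separation of two signals by single-signal lengths.

**Theorem 2.** *Suppose that layers $2,\dots,L$ are non-inhibitory.*

(i) *For all inputs $x_1,x_2$,*

$$\mathbb E|f(x_1)-f(x_2)|^2\le 2Q(x_1)+2Q(x_2)-4Q\Big(\frac{x_1+x_2}{2}\Big).\tag{2}$$

(ii) *For all $x$ and $v$,*

$$\int_0^1\mathbb E|f'(x+tv;v)|^2\,dt\le\frac{Q(x-v)+Q(x+2v)}{2}.\tag{3}$$

(iii) *Suppose also that the first layer is isotropic and that $\mathbb E[b^l\mid W^l]\ge0$ for every $l$. If $|x_1|=|x_2|>0$ and $Q(x_1)>0$, then $c^L\ge c^0$.*

The constants do not depend on the depth, the widths or the distributions. A bounded chaotic phase has two signatures: gradients explode while lengths stay bounded, and correlations near one fall to a value $c^*<1$. Part (ii) excludes the first and part (iii) the second.

**Centred independent weights.** When the weights have mean zero, the infinitesimal form of (2) is an equality.

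**Theorem 3.** *Suppose that for each $l\ge2$ the columns of $W^l$ and the vector $b^l$ are mutually independent, and $\mathbb EW^l=0$. Then $Q$ is continuously differentiable, and for all $x,v$, as $\varepsilon\downarrow0$,*

$$Q(x+\varepsilon v)=Q(x)+\varepsilon\nabla Q(x)\cdot v+\varepsilon^2\,\mathbb E|f'(x;v)|^2+o(\varepsilon^2).\tag{4}$$

*If moreover all biases vanish and the first layer is isotropic, then $\mathbb E|f'(x;v)|^2=\mathbb E|f(v)|^2$ for all $x,v$.*

Such a bias-free network sits exactly at the edge of chaos, since perturbations and signals have the same mean-square gain. For symmetric independent weights both gains can be computed explicitly [6, 8]. For skewed weights that computation is unavailable, but the gains still agree.

**Sharpness.** Condition (R) cannot be weakened for any class of rows that includes the deterministic rows with non-negative weights. Let $\tau(x)=|2x-1|$ be the inverted tent map, and let $\tau^K$ be its $K$-th iterate.

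**Theorem 4.** *Fix a row distribution that violates (R), and let $K\ge1$. There are networks $f_n$ of depth $5K$, with scalar input and output, such that*

$$\sup_{x\in[0,1]}\mathbb E|f_n(x)-\tau^K(x)|^2\to0 .$$

*Every row of $f_n$ is either an independent sample from the given distribution, padded with a zero weight, or is deterministic with non-negative weights.*

The map $\tau^K$ sweeps across $[0,1]$ on each dyadic interval of length $2^{-K}$. For large $n$ we therefore have $Q\le2$ on $[0,1]$, while (3) with $x=v=1/3$ fails by a factor of order at least $4^K$.

## 3 Exact phase diagram of random asymmetric initializations

Theorem 4 uses specially chosen auxiliary layers. A violation of (R) need not make a plain stack of identically distributed layers chaotic, and RAAI turns out to be an example.

Take all widths equal to $N$. Draw the rows independently from $\mathcal N(0,A)$, and replace one uniformly chosen weight in each row by an independent copy of a variable $U$. We assume

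$$0\le U\le1,\qquad 0<\mathbb EU<1 .$$

Refs. [1, 5] use $U\sim\mathrm{Beta}(2,1)$. The case $k=0$ is RAI, and $k>0$ is RAAI. We add independent $\mathcal N(0,\sigma_b^2)$ biases. The original schemes treat the bias as an extra weight, of mean square $O(1/N)$, which corresponds to $\sigma_b=0$ in the limit.

**Proposition 5.** *Suppose that, as $N\to\infty$, the empirical law of the pairs $(s^0_i(x_1),s^0_i(x_2))$ converges in the Wasserstein distance $\mathcal W_2$ to the law of $(X_1^0,X_2^0)$. Then, for each fixed $l$, the empirical law at layer $l$ converges in $\mathcal W_2$, in probability, to the law of $(X_1^l,X_2^l)$, where*

$$
\begin{aligned}
X^l_a&=\phi\big(U_lX^{l-1}_a+G^l_a\big),\\
\mathbb E[G^l_aG^l_{a'}]&=\sigma_w^2\big(\mathbb E[X^{l-1}_aX^{l-1}_{a'}]-\kappa\,\mathbb EX^{l-1}_a\,\mathbb EX^{l-1}_{a'}\big)+\sigma_b^2 .
\end{aligned}\tag{5}
$$

*Here $U_l$ is a copy of $U$ and $(G_1^l,G_2^l)$ is a centred Gaussian pair. They are independent of each other and of the past.*

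The rest of this section concerns the limit (5). We assume that $X_1^0$ and $X_2^0$ are non-negative, square-integrable, not identically zero, and equal in law. This is the situation after a Gaussian layer acts on two non-zero inputs of equal length. The squared length is $\mathbb E(X_1^l)^2$, and the correlation is $c^l=\mathbb E[X_1^lX_2^l]/\mathbb E(X_1^l)^2$.

The phase boundaries are determined by two scalar distributional equations:

$$X\overset{d}{=}\phi(UX+Z),\qquad\qquad \hat X\overset{d}{=}\xi\,\phi(U\hat X+Z).\tag{6}$$

Here $Z$ is standard normal, and $\xi\in\{0,1\}$ satisfies $\mathbb P(\xi=1\mid U)=U$. On each right-hand side, the pair $(U,\xi)$, the variable $Z$ and the unknown are independent. Both maps contract $\mathcal W_2$ by the factor $\beta=(\mathbb EU^2)^{1/2}<1$, so each has a unique square-integrable fixed point.

The first equation is a multiplicative Lindley recursion, known from queueing theory [17]. The second describes the same chain, reset to zero with probability $1-U$ at each step. Set

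$$m_1=\mathbb EX,\qquad m_2=\mathbb EX^2,\qquad \hat m=\mathbb E\hat X .$$

**Uncorrelated weights.** For RAI the absence of chaos strengthens to complete ordering, even when the length diverges.

**Theorem 6.** *Let $k=0$ and $\sigma_w>0$ in (5).*

(i) *For every $\sigma_b\ge0$ we have $c^l\to1$.*

(ii) *If $\sigma_b>0$, the length has a finite limit when $\sigma_w^2<1/m_2$, and it diverges otherwise.*

**Correlated weights.** As in Refs. [1, 2], we now study the correlation with the single-signal dynamics at a fixed point. In (5) such a fixed point is a whole distribution, which we call a *stationary law*.

**Theorem 7.** *Let $k>-1$ and $\sigma_w>0$ in (5), and define*

$$g_k=\frac1{m_2-\kappa m_1^2},\qquad \sigma_c^2=\frac1{m_2-m_1\hat m},\qquad k_c=\frac{\hat m}{m_1-\hat m}.\tag{7}$$

(i) *A non-zero square-integrable stationary law exists if and only if either $\sigma_b>0$ and $\sigma_w^2<g_k$, or $\sigma_b=0$ and $\sigma_w^2=g_k$.*

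(ii) *Let $X_1^0$ and $X_2^0$ share such a law, with $\mathbb P(X_1^0\ne X_2^0)>0$. Then $c^l$ converges to a limit $c^*$ that does not depend on their coupling. We have $c^*=1$ if $\sigma_w^2\le\sigma_c^2$, and $c^*<1$ if $\sigma_w^2>\sigma_c^2$.*

(iii) *A stationary chaotic phase exists, that is, $\sigma_c^2<g_k$, if and only if $k>k_c$. We always have $0<k_c<\infty$. For $U\sim\mathrm{Beta}(2,1)$,*

$$\tfrac{32}{49}\le k_c\le3 .$$

Setting $U=0$ in (7) gives $\sigma_c^2=2$, $g_k=2/(1-\kappa/\pi)$ and $k_c=0$, which are the Gaussian results of Ref. [1]. Part (iii) proves that RAAI has a chaotic phase at the value $k=100$ used there. It also shows that RAAI has no stationary chaotic phase at $k=1/2$, where the purely Gaussian scheme does have one.

## 4 Comparison with simulations

For $U\sim\mathrm{Beta}(2,1)$ we evaluated (6) approximately, representing each law by an atom at zero and a two-point quadrature. This gives $m_1\approx0.76$, $m_2\approx1.40$, $\hat m\approx0.41$ and $k_c\approx1.2$. These values carry no certified error bound, and no proof uses them.

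| Boundary in $\sigma_w^2$ | RAI, length | RAAI, order to chaos | RAAI, length |
|---|---|---|---|
| RMS approximation [1] | 0.57 | 1.41 | 1.75 |
| Mean approximation [1] | 0.85 | 1.46 | 1.89 |
| Equation (7), evaluated approximately | 0.71 | 0.92 | 1.21 |
| Simulation at $N=2048$ [1] | 0.72 | about 0.9 | 1.2 |

*Table 1: Phase boundaries, with $k=100$ for RAAI. The simulated biases have mean square $O(1/N)$, and the boundaries (7) are the same for every $\sigma_b>0$.*

The formulas match all three simulated boundaries without any fitted parameter.

## 5 Discussion and Conclusion

We asked whether the anti-correlation introduced in Ref. [1] is essential for a bounded chaotic phase. For independent rows, mean-square chaos requires a weight of negative mean or a row that is not associated. For Gaussian rows, this means a negative mean or a negative covariance. Skewness, sparsity and finite width cannot substitute for these. The positive weight of RAI works against chaos, and Theorem 7 gives the exact amount of anti-correlation that overcomes it.

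The results have three limitations. First, the finite-width theorems concern second moments over the initialization. They do not assert that correlations converge to one, which is false in this generality because identity layers are non-inhibitory. Second, for $k\ne0$ we start from a stationary law, and we have not proved that it attracts every initial law. Third, we make no claim about training. Since RAAI has anti-correlation but no stationary chaos for $0<k\le k_c$, experiments in this range could help separate the roles of the two in the speed-up reported in Ref. [1].

## A Derivation of the finite-width results

We repeatedly use two facts. If $\Psi\in\mathcal C$, then $\Psi\circ\phi$ is convex and non-decreasing on the whole space. A convex function on $[0,\infty)$ that attains its minimum at $0$ is non-decreasing.

### A.1 Proof of Lemma 1

(a) For necessity, take $\Psi(y)=\phi(y_i-t)$ and note that $\phi(\phi(h)-t)=\phi(h-t)$ for $t\ge0$.

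Conversely, every one-variable function in $\mathcal C$ has the form $\Psi(0)+\int_{[0,\infty)}\phi(y-t)\,\mu(dt)$ with $\mu\ge0$. So (R) gives the required monotonicity for a single row. For $0\le s\le s'$, replace the coordinates of $T(s)$ by those of $T(s')$ one at a time. Conditioning on the other rows shows that no replacement decreases $\mathbb E\Psi$.

(b) Put $h=w\cdot s+b$. For $r\ge0$, convexity gives

$$\mathbb E\phi(h+rw_j-t)-\mathbb E\phi(h-t)\ge r\,\mathbb E\big[w_j\mathbf 1\{h>t\}\big].$$

Since $s\ge0$, the indicator is a non-decreasing function of $(w,b)$. By association, the right-hand side is at least $r\,\mathbb Ew_j\,\mathbb P(h>t)\ge0$. Mixtures preserve (R) because the expectation is linear in the law.

(c) The function $\mathbb E\Psi(T(s))$ is convex in $s_j\in\mathbb R$. In the first case, Jensen's inequality over column $j$ shows that its value at any $s_j\ge0$ is at least its value at $s_j=0$. In the second case it is even in $s_j$. Either way it is non-decreasing for $s_j\ge0$. ∎

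### A.2 Proof of Theorem 2

Define

$$V_L(s)=|s|^2,\qquad V_{l-1}(s)=\mathbb E\,V_l(T^l(s)),$$

so that $V_0=Q$. If $V_l$ restricted to the positive orthant lies in $\mathcal C$, then $V_{l-1}$ is non-negative, convex and of at most quadratic growth. For $l\ge2$ it is also non-decreasing on the positive orthant, because layer $l$ is non-inhibitory. By downward induction, $V_1,\dots,V_L\in\mathcal C$ and $Q$ is convex.

(i) Let $\bar s^l=\frac12(s^l(x_1)+s^l(x_2))$ and $\bar x=\bar s^0$. Each coordinate of $T^l$ is convex for every value of the weights, so

$$\bar s^l\ge T^l(\bar s^{l-1})\ge0 .$$

Since $V_l$ is non-decreasing and layer $l$ is independent of $\bar s^{l-1}$, we get $\mathbb EV_l(\bar s^l)\ge\mathbb EV_{l-1}(\bar s^{l-1})$. Chaining these inequalities gives

$$\mathbb E\Big|\frac{f(x_1)+f(x_2)}2\Big|^2\ge Q(\bar x).\tag{8}$$

The parallelogram law turns (8) into (2).

(ii) The function $p(t)=Q(x+tv)$ is convex and non-negative, so it has a second-order expansion at almost every $t$. Apply (2) to $x+tv$ and $x+(t+2\varepsilon)v$, and divide by $4\varepsilon^2$. Fatou's lemma gives $\mathbb E|f'(x+tv;v)|^2\le p''(t)/2$ almost everywhere. Finally,

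$$\int_0^1p''\le p'(1^-)-p'(0^+)\le p(2)-p(1)+p(-1)-p(0)\le p(2)+p(-1).$$

(iii) We claim that $V_l(rs)\ge r^2V_l(s)$ for $0\le r\le1$. This is clear for $l=L$. Assume it for some $l\ge1$. The function

$$\theta\mapsto\mathbb EV_l\big(\phi(rW^ls+\theta b^l)\big),\qquad\theta\ge0,$$

is convex. By Jensen's inequality conditional on $W^l$, it is minimal at $\theta=0$, so it is non-decreasing. Comparing $\theta=1$ with $\theta=r$ gives

$$V_{l-1}(rs)\ge\mathbb EV_l(rT^l(s))\ge r^2V_{l-1}(s),$$

which proves the claim.

By isotropy $Q$ is radial, and $|\bar x|=r|x_1|$ with $r^2=(1+c^0)/2$. Hence (8) yields

$$\tfrac12(1+c^L)\,Q(x_1)\ge Q(rx_1)\ge\tfrac12(1+c^0)\,Q(x_1).\qquad∎$$

### A.3 Proof of Theorem 3

Let $f_l=T^L\circ\dots\circ T^{l+1}$, with $f_L$ the identity, so that $V_l=\mathbb E|f_l|^2$ on $\mathbb R^{N_l}$. We prove three statements by downward induction.

1. $V_l$ has a globally Lipschitz gradient.
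2. The expansion (4) holds with $(V_l,f_l)$ in place of $(Q,f)$.
3. If $l\ge1$, then $\partial_jV_l(s)=0$ whenever $s_j=0$.

All three hold for $l=L$. Assume them for some $l\ge1$, and put $\tilde V=V_l\circ\phi$. Off the coordinate hyperplanes, statement 3 gives

$$\partial_j\tilde V(h)=\mathbf 1\{h_j>0\}\,\partial_jV_l(\phi(h))=\partial_jV_l(\phi(h)).$$

The function $\tilde V$ is locally Lipschitz, and the right-hand side is Lipschitz everywhere. Hence $\tilde V$ is continuously differentiable with a Lipschitz gradient, and

$$|\tilde V(h+\varepsilon u)-\tilde V(h)-\varepsilon\nabla\tilde V(h)\cdot u|\le C\varepsilon^2|u|^2.\tag{9}$$

For fixed $h,u$ and small $\varepsilon>0$, we have exactly $\phi(h+\varepsilon u)=\phi(h)+\varepsilon\phi'(h;u)$. By statement 2, the remainder inside (9), divided by $\varepsilon^2$, tends to $\mathbb E|(f_l\circ\phi)'(h;u)|^2$.

Now $V_{l-1}(s)=\mathbb E\tilde V(W^ls+b^l)$. Square-integrability allows differentiation under the expectation:

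$$\partial_jV_{l-1}(s)=\mathbb E\big[W^l_{\cdot j}\cdot\nabla\tilde V(W^ls+b^l)\big].$$

This gives statement 1. Statement 2 follows by dominated convergence from (9), with $h=W^ls+b^l$ and $u=W^lv$. If $l\ge2$ and $s_j=0$, the centred column $W^l_{\cdot j}$ is independent of $W^ls+b^l$, which gives statement 3.

Taking $l=0$ proves (4). With zero biases and an isotropic first layer, $Q$ is radial and homogeneous of degree two. It is therefore a multiple of $|x|^2$, and the coefficient of $\varepsilon^2$ in (4) is $Q(v)$. ∎

### A.4 Proof of Theorem 4

Since (R) fails, there are $s\ge0$, $t\ge0$ and $j$ for which the convex function

$$\gamma(r)=\mathbb E\phi\big(w\cdot(s+re_j)+b-t\big)$$

has a negative derivative at some $r\ge0$. After shifting $s$, we may assume $\gamma'(0)=-\alpha<0$. Let $\gamma_n$ be the corresponding empirical average over $n^4$ independent rows. For $x\ge0$, define

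$$R_n(x)=\frac n\alpha\big(\gamma_n(x/n)-\gamma(0)\big),\qquad B_n(x)=\phi(2x-1)+\phi\big(1+2R_n(x)\big).$$

Five layers of the permitted kind compute $B_n$. The first forms $s+xe_j/n$, the second applies the random rows, and the third subtracts $t$. These three also carry $x$ in an extra node. The fourth forms the two terms of $B_n$, and the fifth adds them.

We have $|\mathbb ER_n(x)|\le Cx$, and $\mathbb ER_n(x)\to-x$ locally uniformly. The standard deviation of $R_n(x)$ is at most $C(1+x)/n$. Thus the error $\epsilon_n(x)=\mathbb E|B_n(x)-\tau(x)|^2$ is at most $C'(1+x^2)$, and it tends to zero uniformly on $[0,2]$.

Let $y\in[0,1]$, and let $Y\ge0$ be independent of $B_n$. On the event $Y>2$ we have $1+Y^2\le5(Y-y)^2$. Since $\tau$ is 2-Lipschitz,

$$\mathbb E|B_n(Y)-\tau(y)|^2\le2\sup_{[0,2]}\epsilon_n+(10C'+8)\,\mathbb E(Y-y)^2 .$$

Let $f_n$ be the composition of $K$ independent copies of $B_n$, and apply this bound $K$ times. ∎

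## B Derivation of the mean-field recursion

We prove Proposition 5 by induction on $l$. Passing to subsequences, we may condition on layer $l-1$ and assume that its empirical law converges in $\mathcal W_2$. The nodes of layer $l$ are then independent and identically distributed, with pre-activations

$$U s_I(x_a)+\big(g\cdot s(x_a)+b\big)-g_Is_I(x_a),\qquad a=1,2 .$$

Here $s=s^{l-1}$, the index $I$ is uniform, and $g\sim\mathcal N(0,A)$.

The last term has mean square $O(1/N)$, and the first two terms are independent. The pair $(s_I(x_1),s_I(x_2))$ has the empirical law of layer $l-1$. The second term is Gaussian with covariance $s(x_a)^TAs(x_{a'})+\sigma_b^2$, which converges to the covariance in (5). Hence the law $\mu_N$ of one node's pair of activations converges in $\mathcal W_2$ to the law $\mu$ of $(X_1^l,X_2^l)$.

Couple each node optimally with an independent sample from $\mu$. The expected squared $\mathcal W_2$ distance between the two empirical laws is at most $\mathcal W_2(\mu_N,\mu)^2\to0$. The empirical law of the samples converges to $\mu$ by the law of large numbers. ∎

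The remaining appendices use the following notation. Let $\Phi_n(y;z)$ be the result of $n$ steps of

$$y_j=\phi(U_jy_{j-1}+z_j),\qquad y_0=y .$$

Because $U_j\ge0$, this function is convex, non-decreasing and positively homogeneous in $(y,z)$. It also satisfies

$$|\Phi_n(y;z)-\Phi_n(y';z)|\le U_1\cdots U_n\,|y-y'|.\tag{10}$$

We write $\|\cdot\|$ for the $L^2$ norm.

## C Convergence of the length and correlation for RAI

For independent standard normals $Z_j$, set

$$M_n(t_1,\dots,t_n)=\|\Phi_n(0;t_1Z_1,\dots,t_nZ_n)\|.$$

This function is positively homogeneous, convex, and even in each argument. It is therefore non-decreasing for $t\ge0$. Comparison with the chain started from $X$ shows that $M_n(1,\dots,1)\le\sqrt{m_2}$, and by (10) that $M_n(1,\dots,1)\to\sqrt{m_2}$.

Let $a_l=\|X_1^l\|$ and $\nu_l=\operatorname{Var}G_1^l=\sigma_w^2a_{l-1}^2+\sigma_b^2$. For $l>l_0$, monotonicity and (10) give

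$$0\le a_l-M_{l-l_0}\big(\sqrt{\nu_{l_0+1}},\dots,\sqrt{\nu_l}\big)\le\beta^{l-l_0}a_{l_0}.\tag{11}$$

### C.1 Proof of Theorem 6(ii)

Let $\nu_-=\liminf\nu_l$ and $\nu_+=\limsup\nu_l$. Sending $l\to\infty$ and then $l_0\to\infty$ in (11) gives

$$\nu_-\ge\sigma_w^2m_2\nu_-+\sigma_b^2,\qquad\nu_+\le\sigma_w^2m_2\nu_++\sigma_b^2 .$$

If $\sigma_w^2m_2\ge1$, the first inequality forces $\nu_-=\infty$.

If $\sigma_w^2m_2<1$, then (11) with $l_0=0$ gives

$$\nu_{l+1}\le\sigma_w^2\Big(a_0+\sqrt{m_2\max_{j\le l}\nu_j}\Big)^2+\sigma_b^2 .$$

The right-hand side is below the running maximum once that maximum is large, so $\nu_l$ is bounded. The two inequalities then give $\nu_-=\nu_+=\sigma_b^2/(1-\sigma_w^2m_2)$. ∎

### C.2 Proof of Theorem 6(i)

For $y\ge0$ we have $y^2+\nu/2\le\mathbb E\phi(y+\sqrt\nu Z)^2\le y^2+\nu$. Hence

$$(\beta^2+\sigma_w^2/2)\,a_{l-1}^2\le a_l^2\le(1+\sigma_w^{-2})\,\nu_l.\tag{12}$$

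In particular, $\beta^l=o(a_l)$.

Let a bar denote the average over the two signals, and put $t_l=(\operatorname{Var}\bar G^l/\nu_l)^{1/2}$. Then

$$t_{l+1}^2=\frac{\sigma_w^2\|\bar X^l\|^2+\sigma_b^2}{\sigma_w^2a_l^2+\sigma_b^2}\ge\frac{\|\bar X^l\|^2}{a_l^2}=\frac{1+c^l}2 .$$

Let $r=\liminf\|\bar X^l\|/a_l$, which is positive because $c^l\ge0$. Suppose for contradiction that $r<1$. Fix $r'\in(0,r)$, and choose $l_0$ such that $t_l\ge r'$ for all $l>l_0$.

By convexity, $\bar X^j\ge\phi(U_j\bar X^{j-1}+\bar G^j)$. We iterate this from $l_0$, then use the monotonicity of $M$ and (11). With a fresh normal $Z$, the result is

$$\big\|\phi(U_l\bar X^{l-1}+r'\sqrt{\nu_l}Z)\big\|\ge r'M_{l-l_0}\big(\sqrt{\nu_{l_0+1}},\dots,\sqrt{\nu_l}\big)\ge(r'-o(1))\,a_l.\tag{13}$$

The last layer improves strictly on this bound. For $y_1,y_2\ge0$, $0\le r'\le r$ and $r'\le t\le1$, let $H_{1,2}=y_{1,2}+tZ\pm\sqrt{1-t^2}\,Z'$, with $Z'$ another independent normal. Define

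$$\Delta=\mathbb E\Big(\frac{\phi(H_1)+\phi(H_2)}2\Big)^2-\mathbb E\phi(\bar y+r'Z)^2 .$$

The first term is at least $\mathbb E\phi(\bar y+tZ)^2$, which is strictly increasing in $t$. So $\Delta\ge0$, and $\Delta>0$ when $t=1$. When $t<1$, the variables $H_1$ and $H_2$ have opposite signs with positive probability. The convexity inequality is then strict, and again $\Delta>0$. By continuity and compactness, $\Delta\ge\delta>0$ whenever $y_1,y_2\le2/\sigma_w$, with $\delta$ independent of $r'$ and $t$.

Take $t=t_l$ and $y_a=U_lX_a^{l-1}/\sqrt{\nu_l}$. Since $\mathbb Ey_a^2\le\sigma_w^{-2}$, both $y_a$ are at most $2/\sigma_w$ with probability at least $1/2$. Together with (13), this gives

$$\|\bar X^l\|^2\ge(r'^2-o(1))\,a_l^2+\delta\nu_l/2 .$$

By (12), $r^2\ge r'^2+\delta/(2+2\sigma_w^{-2})$. Letting $r'\uparrow r$ gives a contradiction. ∎

## D Stability of the correlation fixed point for RAAI

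### D.1 The mean squared gradient

The reset chain enters through the following identity.

**Lemma 8.** *Let $Y_0$ have the law of $X$, independently of the $U_j$ and $Z_j$. Then*

$$d_n:=\mathbb E|\nabla_z\Phi_n(Y_0;Z_1,\dots,Z_n)|^2\longrightarrow m_2-m_1\hat m .$$

*Proof.* Let $Y_j=\phi(U_jY_{j-1}+Z_j)$, so that every $Y_j$ has the law of $X$. Its squared gradient $D_j$ with respect to $(Z_1,\dots,Z_j)$ satisfies, almost surely,

$$D_0=0,\qquad D_j=\mathbf 1\{Y_j>0\}\,(1+U_j^2D_{j-1}).$$

For $\psi\in C^1[0,\infty)$ with bounded derivative, define

$$\Lambda_j(\psi)=\mathbb E\big[Y_j\psi(Y_j)-D_j\psi'(Y_j)\big],\qquad P\psi(y)=\mathbb E\,\psi\big(\xi\phi(Uy+Z)\big).$$

Thus $P$ is the transition operator of the reset chain. It preserves this class of functions, and

$$(P\psi)'(y)=\mathbb E\big[U^2\psi'(Uy+Z)\mathbf 1\{Uy+Z>0\}\big].\tag{14}$$

We claim that $\Lambda_j(\psi)=\Lambda_{j-1}(P\psi)$. For constant $\psi$ this is stationarity. By linearity we may therefore assume $\psi(0)=0$, in which case $P\psi(y)=\mathbb E[U\psi(\phi(Uy+Z))]$.

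With $H=U_jY_{j-1}+Z_j$, we have $Y_j\psi(Y_j)=H\psi(\phi(H))$. Gaussian integration by parts in $Z_j$ gives

$$\mathbb E[Y_j\psi(Y_j)]=\mathbb E[Y_{j-1}P\psi(Y_{j-1})]+\mathbb E[\psi'(H)\mathbf 1\{H>0\}].$$

The recursion for $D_j$ and (14) give

$$\mathbb E[D_j\psi'(Y_j)]=\mathbb E[D_{j-1}(P\psi)'(Y_{j-1})]+\mathbb E[\psi'(H)\mathbf 1\{H>0\}].$$

Subtracting proves the claim.

Now take $\psi(y)=y$ and iterate, obtaining $m_2-d_n=\mathbb E[Y_0\,P^n\psi(Y_0)]$. By (14), the function $P^n\psi$ is $\beta^{2n}$-Lipschitz. Its mean under the law of $\hat X$ is $\hat m$. Hence $|P^n\psi(y)-\hat m|\le\beta^{2n}(y+\hat m)$, and the lemma follows. ∎

### D.2 Proof of Theorem 7(i) and (ii)

**Stationary laws.** In a stationary state the Gaussian variance is a constant $\nu$. By contraction and scaling, the law is that of $\sqrt\nu X$. Self-consistency in (5) reads

$$\nu=\sigma_w^2(m_2-\kappa m_1^2)\,\nu+\sigma_b^2 .$$

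This has a solution $\nu>0$ exactly in the cases listed in (i).

For (ii), divide all variables by $\sqrt\nu$. Each $X_a^l$ then has the law of $X$, and $(G_1^l,G_2^l)$ is a standard Gaussian pair with some correlation $\rho_l$. Subtracting the covariance from the variance in (5) gives

$$\rho_{l+1}=1-\sigma_w^2\big(m_2-\mathbb E[X_1^lX_2^l]\big)=1-\sigma_w^2m_2(1-c^l).\tag{15}$$

So it suffices to study $\rho_l$. Its evolution depends on the entire past, and we compare it with a scalar map. The representation of correlation maps as generating functions is taken from Refs. [18, 19].

**Finite-memory maps.** Let $\mathbf Z,\mathbf Z'\in\mathbb R^n$ consist of independent standard Gaussian pairs with correlation $\rho$. Define

$$F_n(\rho)=1-\sigma_w^2\Big(m_2-\mathbb E\big[\Phi_n(Y_0;\mathbf Z)\,\Phi_n(Y_0;\mathbf Z')\big]\Big),$$

with the same $Y_0$ and the same $U_j$ in both factors. Expanding in Hermite polynomials, conditionally on $Y_0$ and the $U_j$, writes the expectation as $\sum_i\alpha_i\rho^i$, where

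$$\alpha_i\ge0,\qquad\sum_i\alpha_i=m_2,\qquad\sum_i i\alpha_i=d_n,\qquad\alpha_0\ge m_1^2 .$$

Since $\sigma_w^2\le g_k$,

$$F_n(0)\ge1-\sigma_w^2(m_2-m_1^2)\ge\sigma_w^2(1-\kappa)m_1^2>0 .$$

Thus $F_n$ is a probability generating function with mean $\sigma_w^2d_n$.

**Comparison.** Suppose $l\ge n$ and $\rho_{l-n+1},\dots,\rho_l\in[\rho_-,\rho_+]\subset[-1,1]$, with $\rho_+\ge0$. We claim that

$$F_n(\rho_-)-\varepsilon_n\le\rho_{l+1}\le F_n(\rho_+),\qquad\varepsilon_n=2\sigma_w^2m_2\beta^n.\tag{16}$$

Write $X_a^l=\Phi_n(X_a^{l-n};G_a^{l-n+1},\dots,G_a^l)$, and condition on the starting pair and the $U_j$. By Gaussian integration by parts, the derivative of the expected product with respect to the $j$-th correlation is the expected product of the two derivatives $\partial_{z_j}\Phi_n$. This is non-negative. We may therefore replace all the correlations by $\rho_-$ for a lower bound, or by $\rho_+$ for an upper bound.

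For the lower bound, replace $X_2^{l-n}$ by $X_1^{l-n}$. By (10) and Cauchy–Schwarz, this changes the expected product by at most $2m_2\beta^n$.

For the upper bound, the bilinear form $(\Theta_1,\Theta_2)\mapsto\mathbb E[\Theta_1(\mathbf Z)\Theta_2(\mathbf Z')]$ is symmetric and positive semidefinite at correlation $\rho_+\ge0$. The mixed term is therefore at most the average of the two diagonal terms. Both starting values have the law of $Y_0$, so each diagonal term yields $F_n(\rho_+)$. This proves (16).

**The limiting map.** For $n'>n$, apply the last two arguments to the final $n$ steps in the definition of $F_{n'}$. They give $|F_{n'}-F_n|\le\varepsilon_n$ on $[-1,1]$, and $F_{n'}\le F_n$ on $[0,1]$. Hence $F_n$ converges uniformly to a probability generating function $F$ with $F(0)>0$.

On $[0,1)$, the ratio $(1-F_n(\rho))/(1-\rho)$ is non-decreasing in both $n$ and $\rho$. The two limits can therefore be exchanged, and Lemma 8 gives

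$$F'(1)=\lim_n\sigma_w^2d_n=\sigma_w^2/\sigma_c^2 .$$

Let $\rho^*>0$ be the smallest fixed point of $F$ in $[0,1]$. As for any generating function with $F(0)>0$, we have $\rho^*=1$ if and only if $F'(1)\le1$. Moreover, $F(\rho)>\rho$ on $[0,\rho^*)$ and $F(\rho)<\rho$ on $(\rho^*,1)$. For $\rho<0$ we also have $F(\rho)\ge F(0)-|\rho|>\rho$.

**Convergence.** Letting $l\to\infty$ and then $n\to\infty$ in (16) gives $\liminf\rho_l\ge F(\liminf\rho_l)$. Hence $\liminf\rho_l\ge\rho^*$, which settles the case $\sigma_w^2\le\sigma_c^2$.

Suppose now that $\sigma_w^2>\sigma_c^2$. Every $\rho_l$ is less than one. This holds for $l=1$ because the initial signals differ. If $\rho_l<1$, the two pre-activations have opposite signs with positive probability, so $c^l<1$ and $\rho_{l+1}<1$.

Choose $n$ with $F_n'(1)>1$. Then choose $\rho_+\in(0,1)$ so close to one that $F_n(\rho_+)\le\rho_+$ and $\rho_1,\dots,\rho_n\le\rho_+$. By (16) and induction, $\rho_l\le\rho_+$ for all $l$. Thus $\limsup\rho_l\in[\rho^*,1)$. The upper bound in (16) also gives $\limsup\rho_l\le F(\limsup\rho_l)$, which forces $\limsup\rho_l=\rho^*$.

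In both cases $\rho_l\to\rho^*$, and (15) gives

$$c^l\to c^*=1-\frac{1-\rho^*}{\sigma_w^2m_2}.\qquad∎$$

### D.3 Proof of Theorem 7(iii)

Let $\eta(y)=\mathbb E\phi(y+Z)$ and $h(u)=\mathbb E\eta(uX)>0$. Then

$$m_1=\mathbb Eh(U),\qquad\hat m=\mathbb E[U\eta(U\hat X)]>0 .$$

Running both chains in (6) from zero with the same $U_j$ and $Z_j$ shows that $\hat X$ is stochastically smaller than $X$. Since $\mathbb EU<1$,

$$\hat m\le\mathbb E[Uh(U)]<m_1 .$$

Hence $0<k_c<\infty$. By (7), $\sigma_c^2<g_k$ is equivalent to $\kappa>\hat m/m_1$, which is equivalent to $k>k_c$.

For $0\le u'\le u$, Jensen's inequality gives

$$u'h(u)=\mathbb E\phi(uu'X+u'Z)\le\mathbb E\phi(uu'X+uZ)=uh(u').$$

So for an independent copy $U'$ we have $(U-U')\big(Uh(U')-U'h(U)\big)\ge0$. Taking expectations gives $\mathbb EU\,\mathbb E[Uh(U)]\le m_1\mathbb EU^2$, and therefore $\hat m/m_1\le\mathbb EU^2/\mathbb EU$. For $\mathrm{Beta}(2,1)$ we have $\mathbb EU=2/3$ and $\mathbb EU^2=1/2$. Thus $\hat m/m_1\le3/4$ and $k_c\le3$.

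For the lower bound, put $\eta_0=(2\pi)^{-1/2}$. Since $\eta''$ is the normal density, for $y\ge0$ we have

$$\eta_0+\frac y2\le\eta(y)\le\eta_0+\frac y2+\frac{\eta_0y^2}2 .$$

For $\mathrm{Beta}(2,1)$, these bounds and $\phi(h)^2\le h^2$ give

$$m_2\le\frac{m_2}2+1,\qquad m_1\le\eta_0+\frac{m_1}3+\frac{\eta_0m_2}4,\qquad\hat m\ge\frac{2\eta_0}3+\frac{\hat m}4 .$$

Hence $m_2\le2$, $m_1\le9\eta_0/4$ and $\hat m\ge8\eta_0/9$. It follows that $\hat m/m_1\ge32/81$, that is, $k_c\ge32/49$. ∎
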